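# An Adaptive Optimization Scheme: A Short Proof of Its Performance Theorem and the Limits on Its Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Kosmatopoulos and Papageorgiou (2008) states that their adaptive optimization scheme decreases the objective function whenever the gradient exceeds a threshold, and that the gradient eventually stays below a second threshold. Both thresholds contain unspecified constants. We give a short, self-contained proof under the original assumptions, with explicit constants that may depend on the step-sizes. If the regressor is held fixed and the steps do not increase, the descent constant is free of this dependence. At iterations where the data do not determine the estimator, and in the convergence claim, our thresholds are so large that the conclusions follow from boundedness alone. Two examples show that, in the worst case, these thresholds are optimal up to a numerical factor. In particular, the theorem is false if its constants must be independent of the step-sizes. Under a uniform bound on the excitation and smoothness constants, we also prove an informative replacement for the convergence claim.

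**Keywords:** Adaptive Optimization, Transient Performance, Least Squares, Direct Search, Ultimate Boundedness

## 1. INTRODUCTION

When a controller is tuned on line, each choice $\theta_k\in\Re^n$ of its parameters returns a single measurement

$$J_k=J(\theta_k,x_k) \tag{1}$$

of an unknown $C^2$ function, where $x_k$ is an exogenous signal. Stochastic approximation methods such as those of Kiefer and Wolfowitz [5] and Spall [13] learn the gradient by applying trial perturbations to the plant, and some of these go uphill. Kosmatopoulos and Papageorgiou [9] instead test the perturbations on a least-squares model and apply only the most promising one. Their main result, Theorem 1 of [9], has a *descent claim*, that $J_k<J_{k-1}$ unless the gradient is below a threshold $\varepsilon_k$, and a *convergence claim*, that the gradient eventually stays below a threshold $\varepsilon$.

No proof is printed in [9]. The scheme is analyzed in the journal papers [7, 8], to which later work such as [3] refers. The proofs in [7, 8] were not available to us, so we make no line-by-line comparison with them.

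In this paper, we prove the theorem from one orthogonal projection, the mean value theorem and Taylor's formula. The argument concerns a single iteration. It uses no induction, no probability and no outside result.

The scope of the result depends on the meaning of the $O(\cdot)$ terms in the thresholds, since [9] does not say what they may depend on.

- If they may depend on the step-size bounds in the assumptions, the whole theorem holds (Theorem 1). The informative part is the descent claim at iterations where the data determine the estimator. The rest follows from boundedness.
- If they must be independent of the step-sizes, both claims are false in general (Propositions 3 and 4). The descent claim survives for a fixed regressor and nonincreasing steps, and Theorem 2 then replaces the convergence claim.

The other results of [9], on vanishing step-sizes and special regressors, are not treated here.

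The ingredients are known. The roles of the two conditions on the perturbations are explained in [9]. Gradient error bounds for regression and interpolation models are standard in derivative-free optimization [1, 2]. Step 2 of our proof is Landau's argument [10], and Step 3 is the cosine-measure argument of direct search [6]. A descent inequality with a drift term is used for another algorithm in [12]. Theorem 2 follows the usual ultimate-boundedness argument [4], with a condition of Polyak's type [11] in its last part.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\tau$ for transposition, $e_i$ for the coordinate vectors and $\nabla$ for the gradient in $\theta$. Following [9], a quantity is $O(a)$ if its modulus is at most $\gamma(a)$ for a strictly increasing $C^1$ function $\gamma$ with $\gamma(0)=0$. Linear functions $\gamma$ will suffice.

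## 2. THE ALGORITHM AND ITS CONVERGENCE PROPERTIES

Fix integers $L\ge1$, $T_h\ge0$, $K\ge n$ and positive sequences $\alpha_k,c_k$. Let $\bar x_k$ be an estimate of $x_k$. Iteration $k\ge1$ uses a smooth regressor $\phi_k$ of dimension $L_k=\min\{k+1,L\}$ and the estimator

$$\hat J_k(\theta,x)=\vartheta_k^\tau\phi_k(\theta,x), \tag{2}$$

$$\vartheta_k\in\arg\min_\vartheta\sum_{\ell=\ell_k}^{k-1}\big(J_\ell-\vartheta^\tau\phi_k(\theta_\ell,\bar x_\ell)\big)^2, \tag{3}$$

where $\ell_k=\max\{0,k-L_k-T_h\}$. Write $\phi^{(k)}_\ell=\phi_k(\theta_\ell,\bar x_\ell)$. The candidate perturbations $\Delta\theta_k^{(j)}\in\{-\alpha_k,\alpha_k\}^n$, $1\le j\le K$, are required to satisfy

$$\Big|\big[\phi^{(k)}_{k-L_k+1},\dots,\phi^{(k)}_{k-1},\phi_k(\theta_{k-1}\pm\Delta\theta_k^{(j)},\bar x_k)\big]^{-1}\Big|\le\frac{\Xi_1}{\alpha_k}, \tag{4}$$

$$\Big|\big[\Delta\theta_k^{(1)},\dots,\Delta\theta_k^{(K)}\big]^{-1}\Big|\le\frac{\Xi_2}{\alpha_k}, \tag{5}$$

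with constants $\Xi_1,\Xi_2$. The gradient $g_k=\nabla J(\theta_{k-1},x_k)$ is estimated by the vector $\hat g_k$ with entries

$$\hat g_{k,i}=\frac{\hat J_k(\theta_{k-1}+c_ke_i,\bar x_k)-\hat J_k(\theta_{k-1},\bar x_k)}{c_k}. \tag{6}$$

The update is $\theta_k=\theta_{k-1}+\Delta\theta_k$, where

$$\Delta\theta_k\in\arg\min\big\{\hat g_k^\tau d:\ d=\pm\Delta\theta_k^{(j)},\ 1\le j\le K\big\}. \tag{7}$$

[**Conventions**] In (3) we have corrected two evident misprints of [9], which has $J_k$ for $J_\ell$ and $\min$ for $\max$. For $K>n$, the inverse in (5) is a right inverse. Theorems 1 and 2 hold for every choice of minimizers in (3) and (7).

The assumptions are those of [9]. For all $k$:

**(A1)** $|x_k|<c_x$, $|x_k-\bar x_k|<c_{\bar x}$ and $|x_k-x_{k-1}|<c_{\Delta x}$.

**(A2)** Conditions (4) and (5) hold.

**(A3)** $|\theta_k|\le c_\theta$.

**(A4)** $\alpha_k\ge\alpha>0$ and $\bar c>c_k\ge\underline c>0$.

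Since $|\Delta\theta_k|=\sqrt n\,\alpha_k$, assumption (A3) implies $\alpha_k\le2c_\theta$.

Let $B=\{|\theta|\le c_\theta\}$ and $X=\{|x|\le c_x\}$. For each regressor fix a best uniform approximation $P_k=(\vartheta_k^*)^\tau\phi_k$ of $J$ on $B\times X$, and put

$$\nu_k=J-P_k,\qquad N_k=\max_{B\times X}|\nu_k|,\qquad N_\infty=\sup_{k\ge L}|\nu_k(\theta_k,x_k)|.$$

The last quantity is the $N_L$ of [9], taken with absolute values so that it is a valid argument of $O(\cdot)$.

Three more numbers serve to make the constants explicit. They involve no further assumption.

- $G>0$ is a bound for $|\nabla J|$ on $B\times X$.
- $M_k\ge1$ is a common Lipschitz constant of $J,\nabla J,P_k,\nabla P_k,\phi_k$ on the compact convex set $\{|\theta|\le c_\theta+\bar c,\ |x|\le c_x+c_{\bar x}\}$.
- Let $\Phi_k$ be the data matrix, with rows $(\phi_\ell^{(k)})^\tau$ for $\ell_k\le\ell<k$. Then $\Lambda_k$ is the least constant such that

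$$\alpha_k|v|\le\Lambda_k\frac{|\Phi_kv|}{\sqrt{k-\ell_k}}\quad\text{for all }v. \tag{8}$$

We set $\Lambda_k=\infty$ if $\Phi_k$ has a nontrivial kernel, that is, if (3) has more than one solution.

**Theorem 1.** *Suppose that (A1)-(A4) hold, and put*

$$\kappa=\frac1{\Xi_2\sqrt K},\qquad A_k=5nM_k^2(1+c_\theta+\Lambda_k),$$

$$C_k=\min\Big\{\frac{2A_k}{\kappa},\frac{G\alpha_k}{c_k}\Big\},\qquad C_\infty=\frac{G\alpha}{\underline c}.$$

*(a) For every $k\ge1$, we have $J_k<J_{k-1}$ whenever $\theta_{k-1}\notin D_k=\{\theta:|\nabla J(\theta,x_k)|\le\varepsilon_k\}$, where*

$$\varepsilon_k=\frac{C_k}{\alpha_k}\max\{c_k+N_k+c_{\bar x},\ \alpha_k^2+c_{\Delta x}\}.$$

*(b) From some iteration on, $\theta_k$ lies in $D=\{\theta:|\nabla J(\theta,x_k)|\le\varepsilon\}$, where*

$$\varepsilon=\frac{C_\infty}{\alpha}\max\{\bar c+N_\infty+c_{\bar x},\ c_{\Delta x}\}.$$

All of $C_k$ and $C_\infty$ are at most $2c_\theta G/\underline c$. Thus (a) and (b) give Theorem 1 of [9], with each $O(a)$ bounded by one fixed multiple of $a$.

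**Proof.** Fix $k$ with $\Lambda_k<\infty$. Write $\theta=\theta_{k-1}$, and drop the index $k$ from $M,N,\Lambda,\Phi,\phi,P,\nu,g,\hat g$. We first show that

$$J(\theta_k,x_k)-J(\theta_{k-1},x_k)\le-\kappa\alpha_k|g_k|+A_k(c_k+N_k+c_{\bar x}+\alpha_k^2). \tag{9}$$

*Step 1: $\hat g$ is close to $\nabla P$.* Let $\tilde\vartheta=\vartheta_k-\vartheta_k^*$. By (3), $\Phi\tilde\vartheta$ is the orthogonal projection onto the range of $\Phi$ of the vector with entries $J_\ell-P(\theta_\ell,\bar x_\ell)$. These entries have modulus at most $N+Mc_{\bar x}$, so (8) gives

$$\alpha_k|\tilde\vartheta|\le\Lambda(N+Mc_{\bar x}).$$

Insert $\hat J_k=P+\tilde\vartheta^\tau\phi$ in (6). The first summand contributes $\partial_iP(\theta+se_i,\bar x_k)$ for some $s\in(0,c_k)$. The second contributes at most $M|\tilde\vartheta|$ in modulus. Hence

$$|\hat g-\nabla P(\theta,x_k)|\le\sqrt n\,M(|\tilde\vartheta|+c_k+c_{\bar x}).$$

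*Step 2: $\nabla P$ is close to $g$.* As $\alpha_k\le2c_\theta$, the point $\theta$ lies in a closed ball of diameter $\alpha_k$ contained in $B$. Take a diameter of this ball in the direction of $\nabla\nu(\theta,x_k)$. Along it, $\nu(\cdot,x_k)$ changes by at most $2N$. Its slope there is at least $|\nabla\nu(\theta,x_k)|-2M\alpha_k$, because $\nabla\nu$ is $2M$-Lipschitz. Therefore

$$\alpha_k|\nabla\nu(\theta,x_k)|\le2N+2M\alpha_k^2.$$

Since $\nabla J=\nabla P+\nabla\nu$, the two steps give

$$\alpha_k|\hat g-g|\le\sqrt n\,M\big[\Lambda(N+Mc_{\bar x})+2c_\theta(c_k+c_{\bar x})\big]+2N+2M\alpha_k^2. \tag{10}$$

*Step 3: the selected perturbation descends.* Let $S$ be the matrix of candidates and $R$ its right inverse in (5). Every $v\in\Re^n$ equals $R^\tau S^\tau v$, so

$$\kappa\alpha_k|v|\le\frac{|S^\tau v|}{\sqrt K}\le\max_j|v^\tau\Delta\theta_k^{(j)}|\le\sqrt n\,\alpha_k|v|.$$

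Thus $\kappa\le\sqrt n$ and, by (7), $\hat g^\tau\Delta\theta_k\le-\kappa\alpha_k|\hat g|$. Replacing $\hat g$ by $g$ on both sides, we obtain

$$g^\tau\Delta\theta_k\le-\kappa\alpha_k|g|+2\sqrt n\,\alpha_k|\hat g-g|.$$

By Taylor's formula, the left side of (9) is at most $g^\tau\Delta\theta_k+nM\alpha_k^2/2$. After substituting (10), the coefficients of $c_k$, $N$, $c_{\bar x}$ and $\alpha_k^2$ are

$$4nMc_\theta,\qquad 2nM\Lambda+4\sqrt n,\qquad 2nM^2\Lambda+4nMc_\theta,\qquad 4\sqrt nM+\tfrac12nM.$$

Each is at most $A_k$, which proves (9).

*Conclusion.* Now let $k\ge1$ be arbitrary. If $C_k=2A_k/\kappa$, then $\Lambda_k<\infty$. Adding $J(\theta_{k-1},x_k)-J_{k-1}\le A_kc_{\Delta x}$ to (9) gives

$$J_k-J_{k-1}\le-\kappa\alpha_k(|g_k|-\varepsilon_k),$$

and (a) follows. Otherwise $C_k=G\alpha_k/c_k$, so $\varepsilon_k\ge G$ and $\theta_{k-1}\in B\subset D_k$, and there is nothing to prove. Likewise $\varepsilon\ge G$, so $\theta_k\in B\subset D$ for all $k$, which gives (b). ∎

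[**Fixed regressors**] Suppose that $k\ge2$ and $\phi_k=\phi_{k-1}$, which forces $k\ge L$. The matrix in (4), at iteration $k-1$ and for the perturbation selected there, is the transpose of the last $L$ rows of $\Phi_k$. Hence $|\Phi_kv|\ge\alpha_{k-1}|v|/\Xi_1$, and

$$\Lambda_k\le\Xi_1\sqrt{L+T_h}\;\frac{\alpha_k}{\alpha_{k-1}}. \tag{11}$$

If also $\alpha_k\le\alpha_{k-1}$, then

$$C_k\le10\,n\sqrt K\,\Xi_2M_k^2\big(1+c_\theta+\Xi_1\sqrt{L+T_h}\big).$$

This bound contains neither $\alpha$ nor $\underline c$, and the same $M_k$ serves when $\bar c$ or $c_{\bar x}$ is reduced.

[**The constants involving $G$**] The constants $G\alpha_k/c_k$ and $C_\infty$ make the corresponding sets contain all of $B$, so they say nothing beyond (A3). Section 3 shows that (A1)-(A4) do not allow constants of smaller order.

The next result describes the long-run behavior in terms of $A_k$ alone. It uses the optimality gap

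$$V(\theta,x)=J(\theta,x)-\min_{B}J(\cdot,x),\qquad V_k=V(\theta_{k-1},x_k).$$

**Theorem 2.** *Suppose that (A1)-(A4) hold, together with*

**(A5)** *$A_k\le A<\infty$ for all $k\ge k_0$, where $k_0\ge1$.*

*Let $\bar\alpha=\sup_{k\ge k_0}\alpha_k$, $\bar N=\sup_{k\ge k_0}N_k$ and*

$$r=A(\bar c+\bar N+c_{\bar x}+\bar\alpha^2+c_{\Delta x}),\qquad\eta=\frac{2r}{\kappa\alpha}.$$

*(a) Every block of more than $r^{-1}\max_{B\times X}V$ consecutive iterations $k\ge k_0$ contains one with $|g_k|\le\eta$.*

*(b) From the first $k\ge k_0$ with $|g_k|\le\eta$ on, we have $V_k\le\bar V+r$, where $\bar V$ is the maximum of $V$ over the points of $B\times X$ with $|\nabla J|\le\eta$.*

*(c) If moreover $\mu_1|\nabla J|^2\le V\le\mu_2|\nabla J|^2$ on $B\times X$, with $\mu_1,\mu_2>0$, then from that iteration on*

$$|g_k|\le\eta\sqrt{(1+\mu_2)/\mu_1}.$$

**Proof.** The function $V$ is $2M_k$-Lipschitz in $x$, and $2M_k\le A$. So (9) gives, for $k\ge k_0$,

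$$V_{k+1}\le V_k+r-\kappa\alpha|g_k|.$$

If $|g_k|>\eta$, then $V_{k+1}<V_k-r$. Since $V\ge0$, this proves (a). If $|g_k|\le\eta$, then $V_k\le\bar V$ and $V_{k+1}\le\bar V+r$. The two cases give (b) by induction. Finally, $r\ge A\alpha^2\ge\kappa^2\alpha^2$ implies $r\le\eta^2$. Under the hypothesis of (c), therefore, $\mu_1|g_k|^2\le\bar V+r\le(\mu_2+1)\eta^2$. ∎

[**Assumption (A5)**] By (11), (A5) holds whenever the regressor is eventually fixed. If the steps are also nonincreasing, $A$ can be chosen independently of $\alpha$ and $\underline c$. When $\bar\alpha^2\le\bar c$, we have

$$\eta\le\frac{6A}{\kappa\alpha}\max\{\bar c+\bar N+c_{\bar x},\ c_{\Delta x}\},$$

which is the form of $\varepsilon$ with $\bar N$ in place of $N_\infty$. The hypothesis of (c) holds, for example, if the functions $J(\cdot,x)$, $x\in X$, are uniformly strongly convex on $B$ and each has a critical point there.

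## 3. TWO EXAMPLES

This section is not used in the proofs above. It shows that the dependence on the step-sizes in Theorem 1 cannot be removed. Each objective function is specified on a box containing all points that the algorithm uses. Outside the box it may be continued smoothly with linear growth, so as to meet the global conditions imposed on $J$ in [9].

The first example is the familiar hysteresis loop of a slowly tilted double well. Its regressor is fixed and its estimator is exact.

**Proposition 3.** *Let $n=L=K=1$, $T_h=0$ and*

$$\phi_k=J(\theta,x)=\tfrac14\theta^4-\tfrac32\theta^2-x\theta+20,\qquad|\theta|,|x|\le5.$$

*Take any integer $m\ge1$, any $c\in(0,1/4]$ and any $\delta\in(0,1)$, and set $\alpha_k=\alpha=1/m$ and $c_k=c$. There is a run with $N_k=0$ that satisfies (A1)-(A4) with*

$$c_\theta=3,\quad c_x=4,\quad\Xi_1=\Xi_2=1,\quad c_{\bar x}=c_{\Delta x}=\delta,$$

*and has $|\nabla J(\theta_k,x_k)|>3$ for infinitely many $k$.*

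**Proof.** Take $\theta_0=0$ and $\bar x_k=x_k$. Let $x_k$ repeat the following cycle, with increments smaller than $\delta$: it stays at $-3$ for $5m$ iterations, increases to $3$, stays there for $5m$ iterations, and decreases to $-3$.

Since $J\ge1$ on the box, (4) holds, and (5) is immediate. Also $N_k=0$ and $\vartheta_k=1$. Hence $\hat g_k=f(\theta_{k-1})-x_k$, where $f(\theta)$ is the mean of $s^3-3s$ over $[\theta,\theta+c]$. The iterate moves on the multiples of $1/m$, to the left if $\hat g_k>0$ and to the right if $\hat g_k<0$. We have

$$f(-3)<-3,\qquad f(3)>3,\qquad f(-1)>1,$$

$$f\ge-2\ \text{ on }[-2,3],\qquad f\le2\ \text{ on }[-3,1].$$

The first two inequalities keep $\theta_k$ in $[-3,3]$. By the fourth, $\theta_k\le-2$ at the end of each stay at $x=-3$. By the fifth, $\theta_k$ then reaches $1$ before the next stay at $x=3$ ends.

On the way it moves to the right from $-1$, which requires $x\ge f(-1)>1$. The signal does not decrease in this part of the cycle. So when $\theta_k$ reaches $1$, we have $|\nabla J(\theta_k,x_k)|=2+x_k>3$. This happens in every cycle. ∎

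[**The convergence claim**] In this example the claim requires $\varepsilon>3$. As $\delta\to0$, the terms $O(c_{\bar x})$ and $O(c_{\Delta x})$ vanish, so the $O(1)$ multiplying $\bar c$ must be at least $3\alpha/\bar c$. This is unbounded as $\bar c/\alpha\to0$. Here one may take $G=22$, so Theorem 1 uses $22\alpha/\underline c$. Since $\bar c$ can be arbitrarily close to $\underline c=c$, that constant is optimal in the worst case within a factor of $8$.

The second example concerns iterations at which the regressor changes, either during start-up or because it is selected anew, as [9] permits. The last column in (4) is not yet a data point, so (4) need not make the estimator unique.

**Proposition 4.** *Let $n=3$, $L=2$, $K=4$, $T_h=0$, $x_k=\bar x_k=0$, and $J=1+|\theta|^2$ on $[-5,5]^3$. Take any integers $k_*\ge1$ and $m\ge2k_*$, and set $\alpha_k=\alpha=1/m$ and $c_k=c=\alpha^2$. There are regressors, drawn from a fixed finite list, and a run with $N_k=0$ such that*

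$$|g_{k_*}|\ge\sqrt3\qquad\text{and}\qquad J_{k_*}>J_{k_*-1}.$$

*The run satisfies (A1)-(A4) with $c_\theta=4$, absolute constants $\Xi_1,\Xi_2$, and arbitrarily small $c_{\bar x},c_{\Delta x}$. It uses the minimum-norm solution of (3).*

**Proof.** Put $d=(1,1,1)^\tau$, $q=(1,1,-2)^\tau$ and $d_i=d-2e_i$. Start from $\theta_0=d$, with $\phi_0=J$. For $k\ge1$ make the following choices.

- If $k\ne k_*$, use $\phi_k=J\cdot(1,\ e_1^\tau\theta-1)^\tau$ and the candidates $\alpha d,\alpha d_1,\alpha d_2,\alpha d_3$.
- If $k=k_*$, use $\phi_k=J\cdot(1-q^\tau\theta,\ q^\tau\theta)^\tau$ and the candidates $\alpha d_1,\alpha d_2,\alpha d_3$, one of them repeated.

In both cases $J$ is a linear combination of the entries of $\phi_k$, so $N_k=0$. The candidates span $\Re^3$, so (5) holds with an absolute constant.

For $k\ne k_*$ we have $\vartheta_k=(1,0)^\tau$. This is the unique solution of (3) if $k\ge2$, and the minimum-norm solution if $k=1$. Each coordinate $y$ of the iterate therefore changes by $-\alpha\,\mathrm{sign}(2y+c)$. Consequently, whatever step is taken at $k_*$, all iterates lie in $[-2,2]^3$. Also $\theta_k=(1-k\alpha)d$ for $k<k_*$. The matrices in (4) have bounded entries and determinants of modulus at least $\alpha$, so (4) holds with an absolute constant.

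At $k=k_*$, the current point is $td$ with $t\in[1/2,1]$, and $q^\tau\theta=0$ at all data points. The minimum-norm solution thus gives $\hat J_k=(1-q^\tau\theta)J$, and

$$\hat g_k=sd-uq,\qquad s=2t+c,\quad u=1+3t^2+2tc+c^2>s.$$

The products of $\hat g_k$ with $d_1,d_2,d_3$ are $s+2u$, $s+2u$ and $s-4u$. Since $4u-s>s+2u$, rule (7) selects $+\alpha d_3$. Hence $J_k-J_{k-1}=2t\alpha+3\alpha^2>0$, while $|g_k|=2\sqrt3\,t\ge\sqrt3$. ∎

[**The descent claim**] In this example the claim requires $\varepsilon_{k_*}\ge\sqrt3$. As $c_k=\alpha^2$, one of the $O(1)$ terms in $\varepsilon_{k_*}$ must be at least $\sqrt3/\alpha$. With $G=8$, Theorem 1 uses $C_{k_*}=8/\alpha$, which is therefore optimal in the worst case within a factor of $5$.
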